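\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rlin}{R_{\rm lin}}
\newcommand{\Rproj}{R_{\rm proj}}

\title{Low-Rank Denoising Is Near-Optimal among All Estimators\\ for Log-Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Aldridge-Krawciw and Aldridge find the projector that best denoises an average of $m$ noisy replications of a cost vector. We enlarge their comparison class from projectors to all estimators. Let the costs be log-concave, with any covariance and in any dimension, and let the noise be white Gaussian. Then no estimator has a smaller squared error than the linear filter with $3m$ replications, and the optimal projector is within a factor $4$ of the posterior mean (Theorem~\ref{thm:main}). The factor cannot be below $2$. The same bounds hold for unequal noise variances once each edge is measured in units of its own noise. Outside a set of directions whose dimension is of the order of the effective rank, the linear filter is optimal up to a factor close to one (Theorem~\ref{thm:det}). Choosing adaptively which edges to replicate gains at most a constant times an incoherence parameter, and this order is attained (Theorem~\ref{thm:seq}). A version of the first theorem covers bounded and cost-dependent noise with bounded Fisher information. The main tool is a third-moment inequality that vanishes at the Gaussian law.
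\end{abstract}

\section{Introduction}

A planner who estimates the edge costs of a network by simulation has three ways to reduce the error. She can run more replications, process the output more cleverly, or use early output to decide where the remaining effort should go. Projecting the sample mean onto a few principal directions is a simple form of the second option, and it uses only two moments of the costs. A nonlinear estimator could use their whole distribution, and a sequential design could also react to the instance at hand. This paper bounds what these refinements are worth. For log-concave costs the bounds do not depend on the size of the network or on the conditioning of the cost covariance.

\subsection{Problem}

A network has $d$ edges and a random cost vector $c\in\R^d$ with mean $\bar c$ and covariance $\Sigma_c$. One replication returns $c$ plus centered noise with diagonal covariance $D$, and $\bar y_m$ is the mean of $m$ replications. The main theorem of Aldridge-Krawciw and Aldridge \cite[Thm.~1]{AA} concerns the estimators $\hat c_\Pi=\bar c+\Pi(\bar y_m-\bar c)$, where $\Pi$ is an orthogonal projector. It states that
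\begin{equation}
\E\|\hat c_\Pi-c\|^2=\tr(\Pi D)/m+\tr((I-\Pi)\Sigma_c),
\label{eq:source}
\end{equation}
and that the projector $\Pi^\ast$ onto the positive eigenspace of $\Sigma_c-D/m$ minimizes this error.

That theorem leaves open how $\Pi^\ast$ compares with estimators that are not projections. Some hypothesis is needed, because discrete costs can be recovered almost exactly by rounding. We assume that $c$ is log-concave. This includes Gaussian costs, costs uniform on a convex uncertainty set, and linear factor models with independent uniform, exponential or logistic factors.

\subsection{Results}

Errors are measured in units of the noise, which is the usual squared error up to scale when $D=\sigma^2I$. The noise is Gaussian except in item~3.

\begin{enumerate}
\item \textbf{Comparison with all estimators (Thm.~\ref{thm:main}).} Every estimator based on $m$ replications has at least the error of the linear filter based on $3m$. The optimal projector is therefore within a factor $4$ of every estimator.
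\item \textbf{Fixed rank and unweighted error (Cor.~\ref{cor:rank}).} Under a rank constraint the factor is $5$. In unweighted error, $\Pi^\ast$ is within $4\kappa$ of every estimator, where $\kappa$ is the condition number of $D$. The order $\kappa$ is sharp.
\item \textbf{General noise (Cor.~\ref{cor:noise}).} If one replication has Fisher information at most $\beta D^{-1}$, the factor $4$ becomes $(1+\sqrt{3\beta})^2$.
\item \textbf{Total gain over directions (Thm.~\ref{thm:det}).} No estimator shrinks the determinant of the linear filter's error matrix by more than $e^{4r}$, where $r$ is the effective rank.
\item \textbf{Sequential replication (Thm.~\ref{thm:seq}).} The optimal projector is within $550\mu$ of every adaptive procedure with the same expected budget, where $\mu$ measures incoherence. The order $\mu$ is sharp.
\end{enumerate}

\subsection{Related work}

\paragraph{Linear and low-rank estimation.} The best linear filter is classical. Its empirical versions, and whitening for heteroscedastic noise, are studied in \cite{DLS,LR}. For a non-Gaussian scalar signal in Gaussian noise it is strictly suboptimal \cite[Prop.~15]{GWSV}. Foucart and Paouris \cite{FP} show that linear maps nearly minimize the worst-case error for one linear functional over a symmetric convex set, under log-concave noise. We compare with the Bayes estimator of the whole vector, for each given prior.

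\paragraph{Lower bounds for log-concave priors.} The van Trees inequality \cite{GL} involves the Fisher information of the prior, which is infinite for a uniform law. Aras, Lee, Pananjady and Courtade \cite{ALPC} remove it for log-concave priors. Their constant becomes dimension-free by the slicing theorem of Klartag and Lehec \cite{KL}, which rests on Guan's bound for the posterior covariance of an isotropic prior \cite{Guan}. These bounds have the order of the linear error when the spectrum is nearly flat. For an exactly flat spectrum, the Stein kernel estimate of \cite{CK,Letwin} and a van Trees argument give our Theorem~\ref{thm:main} with $2m$ in place of $3m$. Li and Zadik \cite{LZ} relate estimation under isotropic priors to the Poincar\'e inequality. Low-rank denoising concerns spectra that are far from flat. We know of no earlier form of Theorems~\ref{thm:main}--\ref{thm:seq} for arbitrary spectra.

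\paragraph{Moment maps and stochastic localization.} Building on Klartag's study of moment measures \cite{Klartag}, Chen and Klartag \cite{CK} and Letwin \cite{Letwin} prove dimension-free bounds on third moments. Lemma~\ref{lem:third} with $J=0$ is Letwin's bound. We follow their method and keep a convexity term that Letwin's proof discards. We apply the lemma along Eldan's stochastic localization \cite{Eldan}. Tracking spectral functions of the posterior covariance is a standard technique there \cite{Eldan,Guan}, and related arguments appear in recent proofs of slicing \cite{BM,KLnote}.

\paragraph{Adaptive sampling.} Arias-Castro, Cand\`es and Davenport \cite{ACD} show that adaptive measurements give only a limited gain in the minimax estimation of sparse vectors. For a Gaussian prior, the posterior covariance depends on the data only through the design, so adaptivity is easy to rule out. For other log-concave priors it is random, and a procedure can seek out directions in which it happens to be large.

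\section{Model}

\paragraph{Costs and noise.} The vector $c$ has a log-concave density on its affine hull, and $\Sigma_c\ne0$ may be singular. The matrix $D$ is diagonal and positive definite. Unless we say otherwise, the noise vectors are independent $N(0,D)$ and independent of $c$. Then $\bar y_m$ is sufficient and has law $N(c,D/m)$ given $c$, which defines the model for every real $m>0$.

\paragraph{Risk.} Put $\|x\|_D^2=x^\top D^{-1}x$ and $R(\hat c)=\E\|\hat c-c\|_D^2$. Let $R^\ast(m)$ be the least risk of a measurable function of $\bar y_m$. It is attained by the posterior mean, which uses the full law of $c$. The error matrix of $\hat c$ is $\E(\hat c-c)(\hat c-c)^\top$.

\paragraph{Estimators.} Let $S=D^{-1/2}\Sigma_cD^{-1/2}$ have eigenvalues $s_1\ge\dots\ge s_d$, and let $\Pi$ project onto the positive eigenspace of $S-I/m$. The optimal projection and the linear filter are
\[
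\hat c_{\rm proj}=\bar c+D^{1/2}\Pi D^{-1/2}(\bar y_m-\bar c),\qquad
\hat c_{\rm lin}=\bar c+\Sigma_c(\Sigma_c+D/m)^{-1}(\bar y_m-\bar c).
\]
The first is the estimator of \cite{AA} applied to the rescaled costs $D^{-1/2}c$. It equals $\hat c_{\Pi^\ast}$ when $D=\sigma^2I$. Diagonalizing $S$ gives their risks,
\[
\Rproj(m)=\sum_j\min(s_j,1/m),\qquad \Rlin(m)=\sum_j\frac{s_j}{1+ms_j}.
\]
Comparing terms, separately for $s_j\le1/m$ and $s_j>1/m$, shows that
\begin{equation}
\Rlin(m)\le\Rproj(m)\le(1+t/m)\,\Rlin(t)\qquad\text{for all }t>0.
\label{eq:compare}
\end{equation}
The \emph{effective rank} is $r(m)=m\Rlin(m)\le\operatorname{rank}\Sigma_c$.

\paragraph{Sequential procedures.} At each step a sequential procedure either stops and reports $\hat c$, or picks an edge $e$ and observes $c_e$ plus fresh $N(0,D_{ee})$ noise. Its choices may depend on the past, on an independent random seed, and on the law of $c$. Let $n_e$ be the number of observations of edge $e$. The procedure has \emph{budget $m$} if $\sum_e\E n_e\le md$. The incoherence is
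\[
\mu=\sup_{t>0}\ \frac{d\,\max_e[S(I+tS)^{-1}]_{ee}}{\tr[S(I+tS)^{-1}]}\in[1,d].
\]
If $S$ is a multiple of a rank-$k$ projector $\Pi_k$, this is the constant $\frac dk\max_e(\Pi_k)_{ee}$ of \cite{AA}.

\section{Results}

\subsection{From curvature to third moments}

For a matrix $J\succeq0$, call a density $e^{-V}$ on $\R^p$ \emph{$J$-strongly log-concave} if $V(x)-x^\top Jx/2$ is convex, with the value $+\infty$ allowed.

\begin{lemma}
\label{lem:third}
Let $X$ be $J$-strongly log-concave with mean $\bar x$ and covariance $A$. Put $T(v)=\E[\,v^\top(X-\bar x)\,(X-\bar x)(X-\bar x)^\top]$. Then for every $v\in\R^p$,
\[
\|A^{-1/2}T(v)A^{-1/2}\|_F^2\le8\,v^\top(A-AJA)v .
\]
In particular $J\preceq A^{-1}$.
\end{lemma}

Third moments control how the posterior covariance fluctuates as data arrive. Without the term $AJA$, each well-observed direction would cost a constant at every doubling of $m$. With it, the total cost of that direction is bounded. This is what makes the following results uniform over spectra.

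\subsection{The optimal projector against all estimators}

\begin{theorem}[Comparison with all estimators]
\label{thm:main}
For every $d$, every log-concave $c$, every $D$ and every $m>0$,
\[
\Rlin(3m)\;\le\;R^\ast(m)\;\le\;\Rlin(m)\;\le\;\Rproj(m)\;\le\;4R^\ast(m).
\]
In particular, if $D=\sigma^2I$, then $\E\|\hat c_{\Pi^\ast}-c\|^2\le4\,\E\|\hat c-c\|^2$ for every estimator $\hat c$.
\end{theorem}

The first inequality loses no factor in the error. Knowing the whole law of $c$ is worth at most as much as tripling the replications.

\begin{corollary}[Fixed rank and unweighted error]
\label{cor:rank}
\emph{(a)} If $\hat c$ takes values in a fixed affine subspace of dimension $k$, then the best projection of rank at most $k$, in the rescaled coordinates, has risk at most $5R(\hat c)$.

\emph{(b)} Let $\kappa=\max_eD_{ee}/\min_eD_{ee}$. Then $\E\|\hat c_{\Pi^\ast}-c\|^2\le4\kappa\,\E\|\hat c-c\|^2$ for every estimator $\hat c$.
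\end{corollary}

\begin{corollary}[General noise]
\label{cor:noise}
Given $c$, let the $m$ replications be independent with law $P_c$ and mean $c$, and let $D$ be their expected conditional covariance. Suppose that for some $\beta>0$ and all $c,c'$ in the support of the cost law,
\begin{equation}
\int\big(\sqrt{dP_c}-\sqrt{dP_{c'}}\big)^2\le\frac\beta4\,\|c-c'\|_D^2 .
\label{eq:hell}
\end{equation}
Then every function $\hat c$ of the $m$ replications satisfies
\[
R(\hat c)\ge\sup_{t>0}\frac{\Rlin(3t)}{1+\beta m/t},\qquad \Rproj(m)\le(1+\sqrt{3\beta})^2R(\hat c).
\]
\end{corollary}

In a regular family, \eqref{eq:hell} holds when the Fisher information is at most $\beta D^{-1}$. The noise may be bounded and may depend on $c$, as in \cite{AA}. For additive noise with independent coordinates of density $\cos^2(\pi x/2)$ on $[-1,1]$, we have $\beta=\pi^2/3-2$, and the factor is below $9$.

\subsection{The total gain over all directions}

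A path cost is a linear functional of $c$, so the error matrix matters as well as its trace. Let $G_m=\Sigma_c-\Sigma_c(\Sigma_c+D/m)^{-1}\Sigma_c$ be the error matrix of $\hat c_{\rm lin}$.

\begin{theorem}[Determinant bound]
\label{thm:det}
For every estimator with error matrix $\mathcal E$ and every matrix $P$ with $d$ columns,
\begin{equation}
\det(P\mathcal EP^\top)\ge e^{-4r(m)}\det(PG_mP^\top).
\label{eq:det}
\end{equation}
For every $\delta>0$ there is a subspace of $\R^d$ of codimension at most $4r(m)/\delta$, independent of the estimator, on which $z^\top\mathcal Ez\ge e^{-\delta}z^\top G_mz$.
\end{theorem}

\subsection{Sequential replication}

\begin{theorem}[Adaptive procedures]
\label{thm:seq}
For every sequential procedure with budget $m$ and every $\delta\in(0,1)$,
\[
R(\hat c)\ge(1-\delta)\,\Rlin(81\mu m/\delta^2),\qquad\Rproj(m)\le550\,\mu\,R(\hat c).
\]
If $\E n_e\le m$ for each edge, then $\mu$ may be replaced by $1$, and \eqref{eq:det} holds with $33$ in place of $4$.
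\end{theorem}

The factor $\mu$ thus comes only from an uneven average allocation. Reacting to the data contributes an absolute constant.

\section{Computation}

One eigendecomposition of $S$ gives both estimators. It also gives the interval $[\Rlin(3m),\Rlin(m)]$, which contains the Bayes risk by Theorem~\ref{thm:main}. The possible benefit of a nonlinear method can therefore be bounded from $\Sigma_c$ and $D$ alone, without posterior sampling.

\section{Examples}

The following examples show which parts of the bounds are necessary.

\begin{proposition}[Sharpness]
\label{prop:ex}
\leavevmode
\begin{enumerate}
\item[(a)] The factor $4$ in Theorem~\ref{thm:main} cannot be replaced by a number below $2$.
\item[(b)] The factor $4\kappa$ in Corollary~\ref{cor:rank} cannot be replaced by one below $\kappa/4$.
\item[(c)] For integer $\mu$, the factor $550\mu$ in Theorem~\ref{thm:seq} cannot be replaced by one below $\mu$.
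\item[(d)] No constant factor holds without log-concavity, or for bounded noise without \eqref{eq:hell}.
\end{enumerate}
\end{proposition}

\section{Discussion and Limitations}

Identity \eqref{eq:source} needs only second moments. Our stronger conclusion needs log-concave costs and regular noise, and Proposition~\ref{prop:ex}(d) shows that neither assumption can simply be dropped. The experiments of \cite{AA} use uniform noise, which violates \eqref{eq:hell}, so our bounds do not apply to them. We have not determined the best constants. The worst ratio in Theorem~\ref{thm:main} lies between $2$ and $4$, and $550$ is not optimized. Theorems~\ref{thm:det} and~\ref{thm:seq} are proved only for Gaussian noise. As in \eqref{eq:source}, the moments are treated as known and the loss is quadratic. We make no claim about path regret.

\section{Conclusions}

For log-concave costs, the projector that is optimal among projectors is close to optimal among all procedures.
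\begin{enumerate}
\item In noise units it is within a factor $4$ of the posterior mean, and the linear filter closes the gap with three times the replications (Theorem~\ref{thm:main}).
\item A nonlinear estimator can gain appreciably only in a number of directions proportional to the effective rank (Theorem~\ref{thm:det}).
\item Sequential allocation gains at most a constant times the incoherence (Theorem~\ref{thm:seq}).
\end{enumerate}

\appendix
\section{Proofs}

We use the Brascamp--Lieb inequality \cite{BL} in two forms. Under a smooth density $e^{-\varphi}$ with $\nabla^2\varphi\succ0$, we have $\Var f\le\E\,\nabla f^\top(\nabla^2\varphi)^{-1}\nabla f$. Under a $tI$-strongly log-concave law, we have $\Var f\le\E\|\nabla f\|^2/t$.

\begin{proof}[Proof of Lemma~\ref{lem:third}]
\emph{Reduction.} Replace the convex function $V-x^\top Jx/2$ by mollified Moreau envelopes, restrict to growing balls, and normalize. The resulting laws are $J$-strongly log-concave. Their densities converge almost everywhere and eventually have a common exponential bound, so their moments converge. The claim is also invariant under invertible affine maps. We may therefore assume that $\bar x=0$, $A=I$, and the density is $e^{-V}1_K$. Here $K$ is bounded, open and convex, $V$ is smooth near $\overline K$, and $\nabla^2V\succeq J$.

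\emph{The moment map.} For such a law the following holds \cite[Sec.~1, Thm.~1.1 and Lemma~4.3]{Klartag}. There is a smooth convex $\varphi$ on $\R^p$, tending to infinity at infinity, such that $X=\nabla\varphi(Z)$ when $Z$ has density $e^{-\varphi}$. The Hessian $\tau=\nabla^2\varphi$ is positive definite and bounded, and $\log\det\tau=V(\nabla\varphi)-\varphi$. The operator
\[
\mathcal Lf=\tr(\tau^{-1}\nabla^2f)-\nabla V(\nabla\varphi)^\top\nabla f
\]
satisfies $\E\,g\mathcal Lf=-\E\,\nabla g^\top\tau^{-1}\nabla f$ when $f$ or $g$ has compact support. Expectations here are over $Z$. Differentiating the equation for $\log\det\tau$ twice gives
\begin{equation}
\mathcal L\tau+\tau=\tau\,\nabla^2V(X)\,\tau+Q,\qquad Q_{kl}=\tr(\tau^{-1}\partial_k\tau\,\tau^{-1}\partial_l\tau).
\label{eq:MA}
\end{equation}
Both matrices on the right are positive semidefinite. Ordinary integration by parts gives $\E\,\partial_kf=\E X_kf$ for bounded $f$ with integrable gradient. In particular $\E\tau=I$.

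\emph{An integration rule.} We claim that if $f$ is smooth and bounded, $\alpha>0$ and $\mathcal Lf+\alpha f\ge0$, then
\begin{equation}
\E(\mathcal Lf+\alpha f)\le\alpha\,\E f .
\label{eq:rule}
\end{equation}
Take a smooth $\eta:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put $\chi_n=\eta(\varphi/n)$. With $h=\nabla\varphi^\top\tau^{-1}\nabla\varphi$,
\[
\mathcal L\chi_n=\eta'(\varphi/n)\,\mathcal L\varphi/n+\eta''(\varphi/n)\,h/n^2 .
\]
The function $\mathcal L\varphi=p-X^\top\nabla V(X)$ is bounded. For $\zeta(s)=\int_s^\infty|\eta''|$ we have $\E|\eta''(\varphi/n)|h/n=\E\,\zeta(\varphi/n)\mathcal L\varphi=O(1)$. Hence $\E|\mathcal L\chi_n|=O(1/n)$, and
$\E\chi_n(\mathcal Lf+\alpha f)=\E f\mathcal L\chi_n+\alpha\E\chi_nf\to\alpha\E f$.
Fatou's lemma gives \eqref{eq:rule}.

\emph{Letwin's estimate.} For every symmetric matrix $M$,
\begin{equation}
\E\tr(M\tau M\tau)\le2\tr M^2 .
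\label{eq:letwin}
\end{equation}
This is \cite[Thm.~2.5]{Letwin}, and we recall its proof. Replacing $M$ by $|M|$ cannot decrease the left side, so let $M\succeq0$. Put $f=\tr(M\tau M\tau)$ and $g=\sum_{k,l}(\tau^{-1})_{kl}\tr(M\,\partial_k\tau\,M\,\partial_l\tau)\ge0$. By \eqref{eq:MA},
$\mathcal Lf+2f\ge2g+2\tr(M\tau MQ)$.
Let $C$ be the symmetric tensor $\nabla^3\varphi$ with $\tau^{-1/2}$ applied in each index. Write it in an eigenbasis of $\tau^{1/2}M\tau^{1/2}$, whose eigenvalues we call $b_i$. Then
\[
g=\sum_{i,j,k}b_ib_jC_{ijk}^2\le\sum_{i,j,k}b_i^2C_{ijk}^2=\tr(M\tau MQ).
\]
So $\mathcal Lf+2f\ge4g$, and \eqref{eq:rule} gives $\E g\le\E f/2$. Brascamp--Lieb, applied to the entries of $M^{1/2}\tau M^{1/2}$, gives $\E f-\tr M^2\le\E g$. This proves \eqref{eq:letwin}.

\emph{The curvature term.} Apply \eqref{eq:rule} to $f=v^\top\tau v$ with $\alpha=1$. By \eqref{eq:MA}, Jensen's inequality and $\E\tau=I$,
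\begin{equation}
\E\,v^\top Qv\le\|v\|^2-\E\,(\tau v)^\top J(\tau v)\le v^\top(I-J)v .
\label{eq:Q}
\end{equation}
Since $v^\top Qv=\|\tau^{-1/2}\partial_v\tau\,\tau^{-1/2}\|_F^2$ and $\tau$ is bounded, $\nabla^3\varphi$ is integrable. Two integrations by parts give $\E X_iX_jX_k=\E(\tau_{ik}X_j+\tau_{jk}X_i)=2\,\E\,\partial_{ijk}\varphi$. Thus $T(v)=2\,\E\,\partial_v\tau$. By Cauchy--Schwarz, \eqref{eq:letwin} and \eqref{eq:Q},
\[
\big(\tr MT(v)\big)^2\le4\,\E\tr(M\tau M\tau)\;\E\,v^\top Qv\le8\,\|M\|_F^2\;v^\top(I-J)v .
\]
Maximize over symmetric $M$ with $\|M\|_F=1$.
\end{proof}

\paragraph{The posterior covariance.} Let $X$ have a log-concave density on $\R^p$. Suppose that we observe finitely many processes $d\xi_l=a_l^\top X\,dt+dW_l$. The $W_l$ are independent Brownian motions, and the vectors $a_l$ are bounded, piecewise constant and determined by past observations. By Bayes' rule, the posterior at time $t$ is the prior times a factor proportional to $\exp(\theta_t^\top x-x^\top J_tx/2)$, where $J_t=\int_0^t\sum_la_la_l^\top$. It is therefore $J_t$-strongly log-concave.

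Let $A_t$ and $T_t$ be its covariance and third moment. By the filtering equations \cite[Ch.~8]{LS}, which are those of stochastic localization \cite{Eldan}, the posterior mean has increments $\sum_lA_ta_l\,d\widetilde W_l$, and
\begin{equation}
dA_t=\sum_lT_t(a_l)\,d\widetilde W_l-\sum_lA_ta_la_l^\top A_t\,dt,
\label{eq:dA}
\end{equation}
where the $\widetilde W_l$ are independent Brownian motions. The posterior mean is an $L^2$ martingale, so
\begin{equation}
\E A_t=\E A_0-\E\int_0^t\sum_lA_sa_la_l^\top A_s\,ds .
\label{eq:EA}
\end{equation}
By It\^o's formula and Lemma~\ref{lem:third}, the drift of $\log\det A_t$ is
\begin{equation}
-\sum_l\Big(a_l^\top A_ta_l+\tfrac12\|A_t^{-1/2}T_t(a_l)A_t^{-1/2}\|_F^2\Big)
\ \ge\ -\sum_la_l^\top\big(A_t+4(A_t-A_tJ_tA_t)\big)a_l .
\label{eq:logdet}
\end{equation}
Its martingale part has quadratic variation at most $8p\int\sum_la_l^\top A_ta_l\,dt$. This has finite mean in each use below, so that part has mean zero.

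\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the first inequality needs proof. The second holds by definition, and the others then follow from \eqref{eq:compare} with $t=3m$.

Let $X=\sqrt m\,D^{-1/2}(c-\bar c)$, viewed in $H=\operatorname{range}S\cong\R^p$. It has a log-concave density and covariance $mS|_H$. The component of the rescaled data orthogonal to $H$ is independent noise. So observing $\bar y_m$ is equivalent to observing $\xi_t=tX+W_t$ in $H$ for $0\le t\le1$. Thus $J_t=tI$ and $mR^\ast(m)=\E\tr A_1$. By Lemma~\ref{lem:third}, the eigenvalues $\lambda_i$ of $A_t$ lie in $(0,1/t]$.

\emph{The potential.} For $0\le t<1$ let $u=u(t)$ be the positive root of
\[
u^2=(1-t)(3u+2t),
\]
and put $w=u+2t$ and $\gamma=-u'$. Then $u(0)=3$, and $u\to0$ as $t\to1$. Differentiating the equation and substituting $1-t=u^2/(3u+2t)$ gives
\begin{equation}
\gamma=\frac{7u^2+12ut+4t^2}{u(3u+4t)},\qquad\gamma-2=\frac{w^2}{u(3u+4t)} .
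\label{eq:gamma}
\end{equation}
Write $z_i=1+u\lambda_i$ and $x_i=u\lambda_i/z_i=1-1/z_i$, and define
\[
\Phi_t=\frac1w\sum_i(x_i+2t\lambda_i)=\frac{p-\tr(I+uA_t)^{-1}+2t\tr A_t}{w}.
\]
Then $\Phi_0=m\Rlin(3m)$, $0\le\Phi_t\le\tr A_t$, and $\Phi_t\to\tr A_1$ as $t\to1$. We show that $\Phi$ has nonnegative drift.

\emph{The second-order term.} In an eigenbasis of $A_t$, write the third moments as $\sqrt{\lambda_i\lambda_j\lambda_k}\,K_{ijk}$. The tensor $K$ is symmetric, and Lemma~\ref{lem:third} says that
$\sum_{i,j}K_{ijk}^2\le8(1-t\lambda_k)$ for each $k$.
With $F=(I+uA)^{-1}$, the term of $-\tr(I+u(A+\Delta))^{-1}$ that is quadratic in $\Delta$ is $-u^2\tr(F\Delta F\Delta F)$. By \eqref{eq:dA}, the It\^o correction to $\sum_ix_i$ is therefore $-\Lambda\,dt$, where
\[
\Lambda=\frac12\sum_{i,j,k}x_ix_j(2-x_i-x_j)\,\lambda_kK_{ijk}^2 .
\]
With $y=(x_i+x_j)/2\in[0,1]$ we have $x_ix_j(2-x_i-x_j)\le2y^2(1-y)\le y/2$. Also $x_i\lambda_k+x_k\lambda_i\le x_i\lambda_i+x_k\lambda_k$, because $x_i$ increases with $\lambda_i$. By the symmetry of $K$,
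\[
\Lambda\le\frac14\sum_{i,j,k}x_i\lambda_kK_{ijk}^2\le\frac14\sum_{i,j,k}x_k\lambda_kK_{ijk}^2\le2\sum_kx_k\lambda_k(1-t\lambda_k).
\]

\emph{The drift.} The remaining drift of $\sum_ix_i$ is $-\sum_i(\gamma\lambda_i+u\lambda_i^2)/z_i^2$. The drift of $2t\tr A_t$ is $2\sum_i\lambda_i(1-t\lambda_i)$. Since $1-x_i=1/z_i$ and $w'=2-\gamma$, the drift of $\Phi$ is at least $\sum_i\lambda_iq(\lambda_i)/(wz_i^2)$, where
\[
q(\lambda)=-\gamma-u\lambda+2z(1-t\lambda)+\frac{\gamma-2}{w}\,z\,(u+2tz),\qquad z=1+u\lambda .
\]
This is a quadratic in $\lambda$ with $q(0)=0$. For $0<t<1$, \eqref{eq:gamma} gives
\[
q(1/t)=-\frac wt+(\gamma-2)\,\frac{(u+t)(3u+2t)-tw}{tw}=-\frac wt+(\gamma-2)\,\frac{u(3u+4t)}{tw}=0 .
\]
The coefficient of $\lambda^2$ is $2tu\,\big(w/(3u+4t)-1\big)\le0$. Hence $q\ge0$ on $[0,1/t]$, and $\Phi$ is a local submartingale on $[0,1)$. It is dominated by the uniformly integrable martingale $\E[\|X\|^2\mid\xi_s,\,s\le t]$. Therefore $\Phi_0\le\E\tr A_1$, which is the claim.
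\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
(a) The best projection of rank at most $k$ has risk
\[
\sum_{j\le k}\min(s_j,1/m)+\sum_{j>k}s_j\le\Rproj(m)+\sum_{j>k}s_j .
\]
The first term on the right is at most $4R(\hat c)$. By Ky Fan's principle, the second is at most the mean squared distance, in $\|\cdot\|_D$, from $c$ to any $k$-dimensional affine subspace. So it is at most $R(\hat c)$.

(b) Let $\sigma^2=\min_eD_{ee}$. By \eqref{eq:source}, the error of each projector under noise covariance $D$ is at most $\kappa$ times its error under $\sigma^2I$. Data with noise covariance $D$ can be produced from data with covariance $\sigma^2I$ by adding independent noise. So the least unweighted error under $D$ is at least that under $\sigma^2I$. Apply Theorem~\ref{thm:main} with $\sigma^2I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Let $X=D^{-1/2}(c-\bar c)\in H$, with coordinates $X_i$ in an orthonormal basis of $H$. Let $U$ be a bounded function of the replications, with conditional mean $f(x)$ and conditional variance $v(x)$ given $X=x$.

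We first derive the Cram\'er--Rao inequality from \eqref{eq:hell}. If $p_x$ and $p_{x'}$ are densities of the data, then
\[
f(x')-f(x)=\int(U-f(x))\,(\sqrt{p_{x'}}+\sqrt{p_x})\,(\sqrt{p_{x'}}-\sqrt{p_x}).
\]
Squared Hellinger distance is subadditive over independent replications, so
\[
|f(x')-f(x)|\le\tfrac12\sqrt{\beta m}\,\|x'-x\|\Big(v(x)^{1/2}+\E[(U-f(x))^2\mid X=x']^{1/2}\Big).
\]
Hence $f$ is Lipschitz. Letting $x'\to x$ gives $\|\nabla f\|^2\le\beta m\,v$ almost everywhere.

Now let $Y=X+N(0,I/t)$. The law of $X$ given $Y$ is $tI$-strongly log-concave, so $\E\Var(f(X)\mid Y)\le(\beta m/t)\,\E v(X)$. By the triangle inequality and Cauchy--Schwarz,
\begin{align*}
\E\big(X_i-\E[f(X)\mid Y]\big)^2&\le(1+\beta m/t)\big(\E(X_i-f(X))^2+\E v(X)\big)\\
&=(1+\beta m/t)\,\E(U-X_i)^2 .
\end{align*}
Thus $\E\Var(X_i\mid Y)\le(1+\beta m/t)\,\E(U-X_i)^2$. Truncation extends this to every square-integrable $U$. Summing over $i$ gives $R^\ast(t)\le(1+\beta m/t)R(\hat c)$, where $R^\ast$ refers to Gaussian noise. Theorem~\ref{thm:main} gives the first claim. For the second, take $t=m\sqrt{\beta/3}$ and apply \eqref{eq:compare} at $3t$.
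\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Use the coordinates and the process from the proof of Theorem~\ref{thm:main}. Put $\Sigma=A_0$, $G=(\Sigma^{-1}+I)^{-1}$ and $B=\E A_1$. The posterior mean is at least as good as the linear filter in every direction, so $\E A_t\preceq(\Sigma^{-1}+tI)^{-1}$. Hence $B\preceq G$ and $\int_0^1\E\tr A_t\,dt\le\log\det(I+\Sigma)$. By \eqref{eq:EA},
\[
\int_0^1\E\tr(A_t-tA_t^2)\,dt=\int_0^1\frac{d}{dt}\big(t\,\E\tr A_t\big)\,dt=\tr B .
\]
Integrating \eqref{eq:logdet} now gives
\begin{equation}
\E\log\det A_1\ge\log\det G-4\tr B .
\label{eq:static}
\end{equation}
We have $\tr B\le\tr G=r(m)$, and $\log\det$ is concave. So the eigenvalues of $G^{-1/2}BG^{-1/2}$ lie in $(0,1]$ and have product at least $e^{-4r(m)}$. By interlacing, every compression of this matrix has determinant at least $e^{-4r(m)}$. At most $4r(m)/\delta$ of its eigenvalues are below $e^{-\delta}$.

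Finally let $L:H\to\R^d$ be the map $x\mapsto D^{1/2}x/\sqrt m$. Then $G_m=LGL^\top$ and $\mathcal E\succeq LBL^\top$, and both claims follow. If the rows of $PL$ are dependent, the right side of \eqref{eq:det} is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Fix $m'>0$ and put $X=\sqrt{m'}\,D^{-1/2}(c-\bar c)\in H$. Let $G=m'S(I+m'S)^{-1}$, so that $\tr G=r(m')$. Inverses and determinants are taken on $H$.

\emph{A better-informed observer.} Consider an observer who first receives the seed and an additional sample mean $\bar y_{m'}$ with independent noise, and then watches the procedure run. An observation of edge $e$ is equivalent to $a^\top X+N(0,1)$, where $a$ is the projection onto $H$ of the $e$th coordinate vector, divided by $\sqrt{m'}$. Realize it as the increment of $d\xi=a^\top X\,dt+dW$ over one unit of time. The procedure stops at time $\nu=\sum_en_e$, and $\E\nu<\infty$.

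Let $A_t$ be the observer's posterior covariance, with time $0$ just after the additional sample. Each posterior is $I$-strongly log-concave, so $A_t\preceq I$. By Lemma~\ref{lem:third}, the drift and diffusion coefficients of $A_t$ and of $\log\det A_t$ are bounded. We may therefore stop \eqref{eq:dA} and \eqref{eq:logdet} at $\nu$ and take expectations. Put $\rho=\E\tr A_0=m'R^\ast(m')$ and
\[
I_0=\E\int_0^\nu a^\top Ga\,dt,\qquad I_1=\E\int_0^\nu a^\top A_ta\,dt,\qquad I_2=\E\int_0^\nu a^\top A_tG^{-1}A_ta\,dt .
\]
The observer knows $\hat c$ at time $\nu$, and $A_t^2\preceq A_t$. Hence
\begin{equation}
m'R(\hat c)\ge\E\tr A_\nu\ge\rho-I_1 .
\label{eq:seqrisk}
\end{equation}
By the definition of $\mu$,
\begin{equation}
I_0=\frac1{m'}\sum_eG_{ee}\,\E n_e\le\frac{\mu m}{m'}\,r(m').
\label{eq:budget}
\end{equation}
If $\E n_e\le m$ for every $e$, this holds with $1$ in place of $\mu$.

\emph{The information gathered.} The function $\Psi(A)=\tr(G^{-1}A)-\log\det(G^{-1}A)-p$ is nonnegative. Since $\E A_0\preceq G$, inequality \eqref{eq:static} at $m'$ gives $\E\Psi(A_0)\le4\rho$. By \eqref{eq:dA} and \eqref{eq:logdet},
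\[
0\le\E\Psi(A_\nu)\le4\rho-I_2+5I_1 .
\]
Cauchy--Schwarz gives $I_1^2\le I_0I_2$. Therefore
\begin{equation}
I_1^2\le I_0\,(4\rho+5I_1).
\label{eq:quad}
\end{equation}

\emph{The risk bound.} Take $m'=27\mu m/\delta^2$. Theorem~\ref{thm:main} gives $\rho\ge m'\Rlin(3m')\ge r(m')/3$, so $I_0\le\delta^2\rho/9$ by \eqref{eq:budget}. If $I_1>\delta\rho$, then \eqref{eq:quad} gives $I_1\le I_0(4/\delta+5)\le\delta\rho$, a contradiction. So $I_1\le\delta\rho$, and \eqref{eq:seqrisk} gives $R(\hat c)\ge(1-\delta)\Rlin(3m')$. This is the first claim. With $\delta=2/3$, \eqref{eq:compare} gives
\[
\Rproj(m)\le3\,(1+729\mu/4)\,R(\hat c)\le550\,\mu\,R(\hat c).
\]
The same argument applies with $1$ in place of $\mu$ when $\E n_e\le m$ for every $e$.

\emph{The determinant bound.} Suppose $\E n_e\le m$ for every $e$, and take $m'=m$ and $r=r(m)$. Then $I_0\le r$ and $\rho\le r$, so \eqref{eq:quad} gives $I_1\le(5+\sqrt{41})\,r/2$. By \eqref{eq:static} and \eqref{eq:logdet},
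\[
\E\log\det A_\nu\ge\log\det G-4\rho-5I_1\ge\log\det G-33r .
\]
Since $\E A_\nu\preceq G$, we conclude as in the proof of Theorem~\ref{thm:det}, with $B=\E A_\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Take $m=1$ throughout.

(a) For $c\sim N(0,I)$ and $D=I$ we have $\Rproj=d$ and $R^\ast=d/2$.

(b) Let $d=2$, $D=\operatorname{diag}(1,\kappa)$ and $c=\theta\,(1,1)^\top$ with $\theta\sim N(0,\lambda)$. Let $\lambda\to\infty$. By \eqref{eq:source}, a projector with bounded error is either the identity or has a range that tends to the line through $(1,1)^\top$. So the error of $\Pi^\ast$ tends to $(1+\kappa)/2$. Estimating $\theta$ by the inverse-variance weighted mean gives error $2\kappa/(1+\kappa)$. The ratio tends to $(1+\kappa)^2/(4\kappa)>\kappa/4$.

(c) Let $D=I$ and $d=\mu k$. Let $k$ of the costs be independent $N(0,1)$ and the others constant. The incoherence is $\mu$, and $\Rproj=k$. Averaging $\mu$ observations of each random edge has budget $1$ and risk $k/\mu$.

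(d) Let $d=1$, $D=1$, and $c=\pm M$ with equal probabilities. Then $\Rproj=1$ for $M\ge1$, while the risk of $M\operatorname{sign}(y)$ tends to $0$ as $M\to\infty$. For the second claim, let $c=\theta\,(1,\dots,1)^\top$ with $\theta\sim N(0,1)$, and let the noise coordinates be independent and uniform on $[-1,1]$. The best projector has unweighted error $1/3$. The midrange of the coordinates estimates $\theta$ with mean squared error $2/((d+1)(d+2))$, so it estimates $c$ with error below $2/d$.
\end{proof}

\end{document}
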